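# THE NORTH POLE PROBLEM FOR ALL POWERS OF A RANDOM ORTHOGONAL MATRIX

Claude

*Autonomous unpublished manuscript*

*Abstract*

Apply the same Haar distributed $p\times p$ orthogonal matrix $\Gamma$ repeatedly to a unit vector $x_0$, the "north pole". Eaton and Muirhead (2008) found the distribution of the height $U_k=x_0'\Gamma^kx_0$ for $k=2,3$. We find it for every $k\ge1$ and $p\ge3$. It is that of a Dirichlet average of three terms: $1$, $-1$, and one coordinate of a uniform point on a sphere. We give the density, prove that every even power favors the northern hemisphere, and order the variables $|U_k|$ by likelihood ratio. If $p\to\infty$ and $\min(k/p,1)\to c$, then $\sqrt p\,U_k$ converges in total variation to $N(0,1+c)$. We also treat $m$ orthogonal poles at once. For $k\ge2$ we determine, up to absolute constants, the total variation distance between the first $m$ columns of $\Gamma^k$ and those of $\Gamma$. It tends to zero if and only if $km/p\to0$, and in that case we find its leading term.

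## 1. Introduction

Let $\Gamma$ have the Haar distribution on the group $\mathcal O_p$ of $p\times p$ orthogonal matrices, where $p\ge3$ throughout. Let $x_0=(1,0,\dots,0)'$ be the north pole of the unit sphere $\mathcal S_p\subset R^p$. The point $\Gamma x_0$ is uniform on $\mathcal S_p$, but the later points of the orbit are not. In simulations with $p=3$, Marzetta et al (2002) saw $\Gamma^2x_0$ cluster near $x_0$ and $\Gamma^3x_0$ cluster near $\pm x_0$.

Write $\mathcal L(\cdot)$ for the law of a random object, and put
$$U_k=x_0'\Gamma^kx_0.\tag{1.1}$$
The law of $\Gamma^kx_0$ is invariant under orthogonal maps fixing $x_0$, so it is determined by $\mathcal L(U_k)$. Eaton and Muirhead (2008) named the determination of $\mathcal L(U_k)$ the north pole problem. They solved it for $k=2,3$, and conjectured that $\sqrt p\,U_k$ is asymptotically $N(0,1)$ for each fixed $k$. For $k=1$ the density is
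$$f(u|p)\propto(1-u^2)^{(p-3)/2},\qquad |u|<1.\tag{1.2}$$

We solve the problem for all $k$ and $p$. If $k\le p$, let $\kappa=k$. If $k>p$, let $\kappa$ be whichever of $p-1$ and $p$ has the parity of $k$. Set
$$a=\lfloor\kappa/2\rfloor,\qquad b=\lfloor(\kappa-1)/2\rfloor,\qquad q=p-a-b,\qquad \epsilon=a-b.\tag{1.3}$$
Thus $q=p+1-\kappa\ge1$, and $\epsilon$ is $1$ for even $k$ and $0$ for odd $k$.

**Theorem 1.1:** Let $p\ge3$ and $k\ge1$. Let $(D_+,D_-,D_0)$ have the Dirichlet distribution with parameters $(a/2,b/2,q/2)$, a component with parameter $0$ being zero. Independently, let $\xi$ be the first coordinate of a uniform point on $\mathcal S_q$ (a random sign if $q=1$). Then
$$\mathcal L(U_k)=\mathcal L(D_+-D_-+D_0\,\xi).\tag{1.4}$$

The case $k=2$ is Theorem 1.1 of Eaton and Muirhead (2008). Up to $k=p$, each further application of $\Gamma$ takes one dimension from the sphere and gives it to a pole, alternately north and south. In particular, $|U_2|$ and $|U_3|$ have the same law.

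In Section 3 we prove Theorem 1.1, find the density of $U_k$, and establish the clustering at the poles for every $k\ge2$. We also show that, for even $k$,
$$P(U_k>0)=\frac12+\frac1\pi\int_0^1\frac{(1-y^2)^{(p-2)/2}}{(1+y^2)^{a}}\,dy.\tag{1.5}$$
Some values of (1.5) follow.

| | $k=2$ | $k=4$ | $k=6$ | $k=8$ | even $k\ge10$ |
|---|---|---|---|---|---|
| $p=3$ | 0.707 | 0.707 | 0.707 | 0.707 | 0.707 |
| $p=4$ | 0.682 | 0.659 | 0.659 | 0.659 | 0.659 |
| $p=6$ | 0.651 | 0.637 | 0.625 | 0.625 | 0.625 |
| $p=10$ | 0.620 | 0.612 | 0.605 | 0.599 | 0.594 |

As $p\to\infty$, the limit $N(0,1)$ for $\sqrt p\,U_k$ holds exactly when $k=o(p)$ (Theorem 3.4).

Our approach rests on a product formula, derived in Section 2, which also applies to several poles at once. Let $X$ consist of the first $m$ columns of $I_p$. With $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, define
$$\tau(k,m,p)=d_{TV}\bigl(\mathcal L(\Gamma^kX),\mathcal L(\Gamma X)\bigr),\qquad \delta=\frac{km}p+\epsilon\sqrt{\frac mp}.$$

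**Theorem 1.2:** There is an absolute constant $c_0>0$ such that, for all $p\ge3$, $k\ge2$ and $1\le m\le p$,
$$c_0\min(1,\delta)\le\tau(k,m,p)\le300\min(1,\delta).\tag{1.6}$$
Along any sequence with $k\ge2$ and $km/p\to0$,
$$\tau(k,m,p)\sim\frac12E\Bigl|\epsilon\sqrt{\frac mp}\,Z+\frac{am}p(Z^2-1)\Bigr|,\tag{1.7}$$
where $Z$ is $N(0,1)$.

For odd $k$, the right side of (1.7) equals $(k-1)m/(p\sqrt{2\pi e})$. Theorem 1.2 is proved in Section 4. We deduce that the upper left $n\times m$ block of $\sqrt p\,\Gamma^k$, with $m\le n$, is asymptotically standard normal in total variation if and only if $m\max(k,n)=o(p)$. The case $k=1$, which we use, is due to Jiang and Ma (2019). Its sufficiency part was also proved by Stewart (2020).

The closest earlier result for general $k$ that we know is the matrix model of Killip and Nenciu (2004), stated for $\mathcal O_p$ in Proposition 4.4 of Killip and Kozhan (2017); see also Gamboa and Rouault (2010). It expresses $U_k$ as a polynomial in $\min(k,p)$ independent variables. The conjectured normal limit for fixed $k$ follows from it by the delta method, and we do not claim that case as new. Krishnapur (2009) proved a unitary analogue for fixed powers and fixed blocks. The polynomial grows with $k$, whereas (1.4) needs at most two beta variables and $\xi$.

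The eigenvalues of $\Gamma^k$ were described by Rains (1997, 2003), and we use his result on high powers when $k>p$. Schröder and Timme (2019) discuss the asymmetry caused by repeating a random rotation and its disappearance in high dimensions.

## 2. A Product Formula

For a random variable $U$ with values in $[-1,1]$, let
$$T_U(r)=E(1-2rU+r^2)^{-p/2},\qquad -1<r<1.\tag{2.1}$$
The first two lemmas are classical, and we include their short proofs. The first is a form of the basic identity for Dirichlet averages (see Carlson (1977)).

**Lemma 2.1:** The function $T_U$ determines $\mathcal L(U)$. If $M$ is a random element of $\mathcal O_p$, and $Y$ is uniform on $\mathcal S_p$ and independent of $M$, then
$$T_{Y'MY}(r)=E\det(I-rM)^{-1}.\tag{2.2}$$

**Proof:** With $t=2r/(1+r^2)$, we have $(1+r^2)^{p/2}T_U(r)=E(1-tU)^{-p/2}$. Expanding in $t$ gives all moments of the bounded variable $U$.

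For a nonsingular matrix $A$, the volume of $\{y:\|Ay\|\le1\}$ divided by that of the unit ball is $|\det A|^{-1}$. In polar coordinates the same ratio is $E\|AY\|^{-p}$. Condition on $M$ and take $A=I-rM$. Then $\det A>0$ and $\|AY\|^2=1-2rY'MY+r^2$, which gives (2.2). ∎

**Lemma 2.2:** Let $\Delta$ be Haar distributed on $\mathcal O_d$, and let $1\le n\le d$. For complex $t_1,\dots,t_n$ of modulus less than $1$,
$$E\prod_{i=1}^n\det(I-t_i\Delta)^{-1}=\prod_{i\le j}(1-t_it_j)^{-1}.\tag{2.3}$$

**Proof:** Consider the polynomials in $v_1,\dots,v_n\in R^d$ that are homogeneous of degree $e_i$ in $v_i$ for each $i$. The trace of $g\in\mathcal O_d$ on this space is the coefficient of $\prod t_i^{e_i}$ in $\prod\det(I-t_ig)^{-1}$. Its Haar mean is the dimension of the subspace of invariants.

By the first fundamental theorem of invariant theory (Weyl (1946), Chapter II), the invariants are the polynomials in the inner products $v_i'v_j$, $i\le j$. These inner products are algebraically independent, since for $n\le d$ every positive definite $n\times n$ matrix is a Gram matrix. The right side of (2.3) counts their monomials by multidegree. ∎

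For $k\le p$ and $z=(z_1,\dots,z_m)$, define
$$\Phi_k(z)=\prod_{i<j}(1-z_iz_j)^{-(k-1)}\prod_i(1-z_i)^{-a}(1+z_i)^{-b}.\tag{2.4}$$

**Theorem 2.3:** If $km\le p$ and $|z_i|<1$ for all $i$, then
$$E\prod_{i=1}^m\det(I-z_i\Gamma^k)^{-1}=\Phi_k(z)\prod_{i\le j}(1-z_iz_j)^{-1}.\tag{2.5}$$

**Proof:** Let $\omega$ be a primitive $k$th root of unity and choose $y_i$ with $y_i^k=z_i$. Then
$$\det(I-z_i\Gamma^k)=\prod_{l=0}^{k-1}\det(I-\omega^ly_i\Gamma).$$
Apply Lemma 2.2 to the $km$ numbers $\omega^ly_i$. The pairs with indices $i<j$ contribute the reciprocal of
$$\prod_{l,l'}(1-\omega^{l+l'}y_iy_j)=(1-z_iz_j)^k.$$
The pairs with the same index $i$ contribute the reciprocal of $P_i=\prod_{l\le l'}(1-\omega^{l+l'}y_i^2)$. Now
$$P_i^2=\prod_{l,l'}(1-\omega^{l+l'}y_i^2)\prod_l(1-\omega^ly_i)(1+\omega^ly_i)=(1-z_i^2)^k(1-z_i)\bigl(1-(-1)^kz_i\bigr).$$
Since $P_i$ is a polynomial in $y_i$ with constant term $1$, we get $P_i=(1-z_i)^{a+1}(1+z_i)^{b+1}$ for either parity of $k$. This proves (2.5). ∎

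For $k>p$ we use Corollary 1.6 of Rains (2003). Given $\det\Gamma$, the eigenvalues of $\Gamma$ consist of a fixed list of values $\pm1$, possibly empty, together with nonreal conjugate pairs. Rains shows that for $k\ge p-1$ the $k$th powers of these pairs are independent and uniform on the circle. So for $k\ge p-1$ the eigenvalue distribution of $\Gamma^k$ depends only on the parity of $k$. Hence, for every $k\ge1$,
$$\Gamma^k\text{ and }\Gamma^\kappa\text{ have the same eigenvalue distribution.}\tag{2.6}$$

## 3. The Distribution for Every Power

**Proof of Theorem 1.1:** Let $Y$ be uniform on $\mathcal S_p$ and independent of $\Gamma$. The law of $\Gamma^k$ is invariant under conjugation, so $\mathcal L(U_k)=\mathcal L(Y'\Gamma^kY)$. Lemma 2.1, (2.6) and Theorem 2.3 with $m=1$ give
$$T_{U_k}(r)=(1-r)^{-a-1}(1+r)^{-b-1}=\frac{1+\epsilon r}{(1-r^2)^{a+1}}.\tag{3.1}$$

Next let $M=\operatorname{diag}(I_a,-I_b,\Delta)$, where $\Delta$ is Haar distributed on $\mathcal O_q$ and independent of $Y$. Lemma 2.2 with $n=1$ gives $E\det(I-r\Delta)^{-1}=(1-r^2)^{-1}$. So $E\det(I-rM)^{-1}$ also equals (3.1), and Lemma 2.1 shows that $\mathcal L(U_k)=\mathcal L(Y'MY)$.

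Split $Y$ into blocks $Y_+,Y_-,Y_0$ of lengths $a,b,q$. Their squared norms $D_+,D_-,D_0$ have the stated Dirichlet law, and
$$Y'MY=D_+-D_-+D_0\,\xi,\qquad \xi=Y_0'\Delta Y_0/\|Y_0\|^2.$$
Given $Y$, the variable $\xi$ is distributed as one coordinate of a uniform point on $\mathcal S_q$. It is therefore independent of $Y$, and (1.4) follows. ∎

We turn to the density. For $1\le i\le p-2$, let $\beta_i$ have the $\mathrm{Beta}(i,p-2-i)$ distribution, with $\beta_{p-2}=1$. Put
$$g_i(u)=E(1-2u\beta_i+\beta_i^2)^{-(p-2)/2},\qquad |u|<1.\tag{3.2}$$
Each $g_i$ is positive, strictly increasing and strictly convex.

**Lemma 3.1:** For $1\le i\le p-2$ and $-1<r<1$,
$$\int_{-1}^1\frac{1-r^2}{(1-2ru+r^2)^{p/2}}\,g_i(u)f(u|p)\,du=(1-r)^{-i}.\tag{3.3}$$

**Proof:** For $0\le t<1$, the function $y\mapsto\|x_0-ty\|^{2-p}$ is harmonic near the closed unit ball. Poisson's formula at the point $rx_0$ reads
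$$\int_{-1}^1\frac{1-r^2}{(1-2ru+r^2)^{p/2}}\,(1-2ut+t^2)^{-(p-2)/2}f(u|p)\,du=(1-rt)^{2-p}.$$
This extends to $t=1$ by dominated convergence, because $1-2ut+t^2\ge1-u^2$. Put $t=\beta_i$ and take expectations. In terms of rising factorials, $E\beta_i^n=(i)_n/(p-2)_n$. The binomial series then gives $E(1-r\beta_i)^{2-p}=(1-r)^{-i}$. ∎

For $k\ge2$ we have $1\le a\le\lfloor p/2\rfloor\le p-2$. Define
$$w_{a,i}=\binom{2a-i-1}{a-1}2^{\,i+1-2a},\qquad 1\le i\le a,$$
and $w_{a,i}=0$ for $i>a$. These weights are nonincreasing in $i$, since
$$\frac{w_{a,i+1}}{w_{a,i}}=1-\frac{i-1}{2a-i-1},\qquad 1\le i<a.\tag{3.4}$$

**Theorem 3.2:** For $k\ge2$, the variable $U_k$ has density $\rho_k(u)f(u|p)$, where
$$\rho_k(u)=\frac12\sum_{i=1}^aw_{a,i}\bigl[g_i(u)+g_i(-u)\bigr]+\frac\epsilon2\sum_{i=1}^a(w_{a,i}-w_{a,i+1})\bigl[g_i(u)-g_i(-u)\bigr].\tag{3.5}$$

**Proof:** Expanding $(1+r)^{-a}$ about $r=1$, and using symmetry at $r=-1$, gives the partial fraction decomposition
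$$(1-r^2)^{-a}=\frac12\sum_{i=1}^aw_{a,i}\bigl[(1-r)^{-i}+(1+r)^{-i}\bigr].$$
Multiply by $r$ and use $r(1\mp r)^{-i}=\pm[(1\mp r)^{-i}-(1\mp r)^{1-i}]$. The result is
$$r(1-r^2)^{-a}=\frac12\sum_{i=1}^a(w_{a,i}-w_{a,i+1})\bigl[(1-r)^{-i}-(1+r)^{-i}\bigr].$$
By Lemma 3.1 and its reflection under $(u,r)\mapsto(-u,-r)$,
$$\int_{-1}^1(1-2ru+r^2)^{-p/2}\rho_k(u)f(u|p)\,du=\frac{1+\epsilon r}{(1-r^2)^{a+1}}.$$
In (3.5), the total coefficient of each $g_i(u)$ and each $g_i(-u)$ is nonnegative. Taking $r=0$ therefore shows that $\rho_k(u)f(u|p)$ is a probability density. Its transform is (3.1), so Lemma 2.1 identifies it as the density of $U_k$. ∎

The function $y\mapsto\rho_k(x_0'y)$ is the density of $\Gamma^kx_0$ relative to the uniform distribution on $\mathcal S_p$. The next theorem describes the clustering at the poles.

**Theorem 3.3:** Fix $p\ge3$.

(i) For $k\ge2$, the function $\rho_k$ is strictly convex. It is even if $k$ is odd. If $k$ is even, then $\rho_k(u)>\rho_k(-u)$ for $0<u<1$.

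(ii) The law of $|U_k|$ depends on $k$ only through $a=a(k)$. If $a(l)>a(k)$, the ratio of the density of $|U_l|$ to that of $|U_k|$ is strictly increasing on $(0,1)$. In particular,
$$P(|U_k|>t)>P(|U_1|>t)\qquad\text{for all }k\ge2\text{ and }0<t<1.$$

(iii) For even $k$, formula (1.5) holds.

**Proof:** Part (i) follows from (3.5), the properties of the $g_i$, and the inequalities $w_{a,i}\ge w_{a,i+1}$, which are strict at $i=a$.

For (ii), let $R_a(u)$ be the first term on the right of (3.5), and let $R_0=1$. Then $|U_k|$ has density $2R_a(u)f(u|p)$ on $(0,1)$. If $c_n>0$ denotes the coefficient of $x^{2n}$ in $(1-x)^{-(p-2)/2}$, then for $a\ge1$
$$R_a(u)=\sum_iw_{a,i}\,E\sum_{n\ge0}c_n(1+\beta_i^2)^{-(p-2)/2}\Bigl(\frac{2\beta_i}{1+\beta_i^2}\Bigr)^{2n}u^{2n}.\tag{3.6}$$
In particular, $R_1/R_0$ is strictly increasing.

Now let $1\le a<\lfloor p/2\rfloor$. A nonnegative kernel $K$ is called $TP_2$ if $K(x,y)K(x',y')\ge K(x,y')K(x',y)$ whenever $x<x'$ and $y<y'$. Compositions of $TP_2$ kernels are $TP_2$, by the Cauchy–Binet formula (Karlin (1968)). Formula (3.6) composes the following four kernels.

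1. The kernel $(a',i)\mapsto w_{a',i}$, for $a'\in\{a,a+1\}$ and $1\le i\le a+1$. It is $TP_2$ because (3.4) is nondecreasing in $a$ and $w_{a,a+1}=0$.
2. The density of $\beta_i$ at $t\in(0,1]$, relative to Lebesgue measure plus a unit mass at $1$. For $i<i'<p-2$ the likelihood ratio is proportional to $(t/(1-t))^{i'-i}$, and $\beta_{p-2}$ is concentrated at the right endpoint. So this kernel is $TP_2$.
3. The kernel $(t,n)\mapsto c_n(1+t^2)^{-(p-2)/2}(2t/(1+t^2))^{2n}$. It is $TP_2$ because $2t/(1+t^2)$ increases on $(0,1]$.
4. The kernel $(n,u)\mapsto u^{2n}$, which is $TP_2$ for $0<u<1$.

Hence $R_{a+1}/R_a$ is nondecreasing on $(0,1)$. It is real analytic by (3.6). It is not constant, because the probability densities $R_a(u)f(u|p)$ on $(-1,1)$ have the distinct transforms $(1-r^2)^{-a-1}$. So it is strictly increasing. The two densities in (ii) thus cross exactly once, which gives the tail inequality.

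For (iii), rewrite (3.1) as
$$E\Bigl(1-\frac{2r}{1+r^2}U_k\Bigr)^{-p/2}=\frac{(1+r^2)^{p/2}(1+\epsilon r)}{(1-r^2)^{a+1}}.$$
For complex $r$ with $|r|<1$, the number $2r/(1+r^2)$ avoids $(-\infty,-1]\cup[1,\infty)$. Both sides are therefore analytic in the unit disc, with principal branches, and they agree there.

Let $Q$ be independent of $U_k$ and gamma distributed with shape $p/2$ and scale $1$. Taking $r=\mathrm iy$ with $-1<y<1$ gives, for every $k\ge1$,
$$Ee^{\mathrm isQU_k}=E(1-\mathrm isU_k)^{-p/2}=\frac{(1-y^2)^{p/2}(1+\mathrm i\epsilon y)}{(1+y^2)^{a+1}},\qquad s=\frac{2y}{1-y^2}.\tag{3.7}$$
Since $QU_k$ has a continuous distribution, the inversion formula of Gil-Pelaez (1951) gives
$$P(U_k>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\bigl(Ee^{\mathrm isQU_k}\bigr)\frac{ds}s.$$
Substituting (3.7) and $ds/s=(1+y^2)\,dy/(y(1-y^2))$ yields (1.5). ∎

**Theorem 3.4:** Let $p\to\infty$, and let $k\ge1$ depend on $p$ in such a way that $\min(k/p,1)\to c$. Then $\mathcal L(\sqrt p\,U_k)\to N(0,1+c)$ in total variation.

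**Proof:** We have $2a/p\to c$. Fix $v$ and put $s=2v/\sqrt p$ in (3.7). Then $\sqrt p\,y\to v$, so (3.7) tends to $e^{-(1+c)v^2/2}$. Since $2Q/p\to1$ in probability, weak convergence follows.

Let $h_p(v)=\rho_k(v/\sqrt p)$, with $\rho_1=1$. Let $h$ be the ratio of the $N(0,1+c)$ density to the $N(0,1)$ density. The density of $\sqrt p\,U_1$ converges locally uniformly to the $N(0,1)$ density. Weak convergence therefore implies $\int_Jh_p\to\int_Jh$ for every bounded interval $J$. By convexity, for $\eta>0$ and large $p$,
$$\frac2\eta\int_v^{v+\eta}h_p-\frac1{2\eta}\int_v^{v+2\eta}h_p\ \le\ h_p(v)\ \le\ \frac1{2\eta}\int_{v-\eta}^{v+\eta}h_p.$$
Letting $p\to\infty$ and then $\eta\to0$ gives $h_p(v)\to h(v)$. So the densities of $\sqrt p\,U_k$ converge pointwise, and Scheffé's lemma applies. ∎

## 4. Several Poles at Once

Let $\mathcal V$ be the set of $p\times m$ matrices with orthonormal columns, with the uniform measure $\mathcal L(\Gamma X)$. We use the Fourier method of Diaconis and Shahshahani (1981). Theorem 2.3 supplies all the Fourier coefficients of $\mathcal L(\Gamma^kX)$, and the main task is to sum their squares uniformly in $k$ and $m$.

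All partitions below have at most $m$ parts. We write $s_\lambda$ for the Schur polynomial, and $s_\lambda(1^N)$ for its value at $N$ ones. For a symmetric formal power series $F=\sum F_\lambda s_\lambda(z_1,\dots,z_m)$ with real coefficients, and an integer $N\ge m$, define
$$\|F\|_N^2=\sum_\lambda F_\lambda^2\,\frac{s_\lambda(1^m)}{s_\lambda(1^N)}=\sum_\lambda F_\lambda^2\prod_{(i,j)\in\lambda}\frac{m+j-i}{N+j-i}.\tag{4.1}$$
The second equality is the hook content formula. The norm is nonincreasing in $N$.

We need the following identities of Schur and Littlewood (Macdonald (1995), Section I.5, Examples 4 and 5):
$$H:=\sum_\lambda s_\lambda=\prod_i(1-z_i)^{-1}\prod_{i<j}(1-z_iz_j)^{-1},$$
$$H_1:=\sum_{\lambda\text{ with even rows}}s_\lambda=\prod_{i\le j}(1-z_iz_j)^{-1},\qquad H_2:=\sum_{\lambda\text{ with even columns}}s_\lambda=\prod_{i<j}(1-z_iz_j)^{-1}.$$
For $k\le p$, comparison with (2.4) gives
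$$\Phi_k=H^\epsilon(H_1H_2)^b.\tag{4.2}$$

We also use the theory of harmonic polynomials of a $p\times m$ matrix $V$, for $2m<p$ (Gelbart (1974), Ton-That (1976), Kashiwara and Vergne (1978)). Let $\mathcal E_\lambda$ be the irreducible representation of $\mathcal O_p$ on traceless tensors of symmetry type $\lambda$. It has highest weight $\lambda$, a real character $\chi_\lambda$, and dimension $d_\lambda$. Let $\mathcal F_\lambda$ be the representation of $GL_m$ with character $s_\lambda$. The facts we need are these.

(A) The space of polynomials in $V$ is the tensor product of the polynomials in $V'V$ and the harmonic polynomials. The harmonic polynomials decompose as $\bigoplus_\lambda\mathcal E_\lambda\otimes\mathcal F_\lambda$. Taking characters gives, for $g\in\mathcal O_p$,
$$\sum_\lambda\chi_\lambda(g)s_\lambda(z)=\prod_{i\le j}(1-z_iz_j)\prod_i\det(I-z_ig)^{-1}.\tag{4.3}$$

(B) The polynomial functions on $\mathcal V$ form an orthogonal direct sum of spaces $\mathcal K_\lambda$, where $\mathcal K_\lambda$ consists of $s_\lambda(1^m)$ copies of $\mathcal E_\lambda$.

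**Lemma 4.1:** Suppose that $2m<p$, $km\le p$ and $m\le N\le p/2$. Write $\Phi_k=\sum\phi_\lambda s_\lambda$. Then $\phi_\lambda=E\chi_\lambda(\Gamma^k)$ and $d_\lambda\ge s_\lambda(1^N)$. If $\|\Phi_k\|_N<\infty$, then $\Gamma^kX$ has a density $L\in L^2(\mathcal V)$, and
$$\|L-1\|_{L^2}^2=\sum_{\lambda\ne\emptyset}\phi_\lambda^2\,\frac{s_\lambda(1^m)}{d_\lambda}\le\|\Phi_k-1\|_N^2.\tag{4.4}$$

**Proof:** Comparing (4.3) with (2.5) gives the formula for $\phi_\lambda$.

Restrict $\mathcal E_\lambda$ to the unitary group $U(N)\subset SO(2N)\subset\mathcal O_p$. A highest weight vector remains a highest weight vector, of weight $\lambda$. It generates a $U(N)$-module of dimension $s_\lambda(1^N)$, so $d_\lambda\ge s_\lambda(1^N)$.

The law of $\Gamma^k$ is invariant under conjugation. Schur's lemma therefore gives $Eh(\Gamma^kX)=(\phi_\lambda/d_\lambda)h(X)$ for $h\in\mathcal K_\lambda$. Let $\{h_j\}$ be an orthonormal basis of $\mathcal K_\lambda$. The function $\sum_j|h_j|^2$ is invariant, so it equals the constant $\dim\mathcal K_\lambda=d_\lambda s_\lambda(1^m)$. Thus
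$$\sum_j|Eh_j(\Gamma^kX)|^2=\phi_\lambda^2\,s_\lambda(1^m)/d_\lambda.$$
If the sum over $\lambda$ is finite, the numbers $Eh_j(\Gamma^kX)$ are the Fourier coefficients of some $L\in L^2(\mathcal V)$. Polynomials are uniformly dense in the continuous functions on $\mathcal V$, so $L$ is the density of $\Gamma^kX$. Parseval's identity gives (4.4). ∎

Part (i) of the next lemma is a version of the norm inequality for products of reproducing kernels (Aronszajn (1950)). We prove it directly.

**Lemma 4.2:** Let $M,N\ge m$ be integers.

(i) $\|FG\|_{M+N}\le\|F\|_M\|G\|_N$.

(ii) If $M\le N$ and $F$ has no terms of degree less than $n$, then $\|F\|_N\le\bigl((M+n)/N\bigr)^{n/2}\|F\|_M$.

(iii) $\|H\|_{4m}^2\le2$.

**Proof:** The Littlewood–Richardson coefficients $c_{\mu\nu}^\lambda\ge0$ satisfy
$$\sum_\lambda c_{\mu\nu}^\lambda s_\lambda=s_\mu s_\nu,\qquad\sum_{\mu,\nu}c_{\mu\nu}^\lambda s_\mu(1^M)s_\nu(1^N)=s_\lambda(1^{M+N}).$$
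By the Cauchy–Schwarz inequality,
$$(FG)_\lambda^2=\Bigl(\sum_{\mu,\nu}c_{\mu\nu}^\lambda F_\mu G_\nu\Bigr)^2\le s_\lambda(1^{M+N})\sum_{\mu,\nu}c_{\mu\nu}^\lambda\frac{F_\mu^2G_\nu^2}{s_\mu(1^M)s_\nu(1^N)}.$$
Multiplying by $s_\lambda(1^m)/s_\lambda(1^{M+N})$ and summing over $\lambda$ gives (i).

For (ii), the ratio of the two weights of $\lambda$ in (4.1) is $\prod_{(i,j)\in\lambda}(M+j-i)/(N+j-i)$. Every factor is at most $1$. If $|\lambda|\ge n$, then $\lambda$ contains a diagram with $n$ cells. Each of these cells has $j-i<n$, so its factor is at most $(M+n)/N$.

For (iii), the factor $(m+j-i)/(4m+j-i)$ is largest when $i=1$. So the weight of $\lambda$ is at most $\prod_iv_{\lambda_i}$, where $v_l=(m)_l/(4m)_l$. This $v_l$ is the $l$th moment of a $\mathrm{Beta}(m,3m)$ variable $\beta$. Hence
$$\sum_{l\ge1}v_l=E\frac\beta{1-\beta}=\frac m{3m-1}\le\frac12.$$
The partitions with exactly $j$ parts thus contribute at most $2^{-j}$ to $\|H\|_{4m}^2$. Sum over $j\ge0$. ∎

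From now on, put
$$\theta=\frac{km}p,\qquad\sigma^2=\epsilon\frac mp+2\Bigl(\frac{am}p\Bigr)^2.$$
For $2\le k\le p$ we have $k/3\le a\le k/2$, so $\sigma/\delta$ lies between two positive absolute constants. All implied constants below are absolute.

**Lemma 4.3:** If $k\ge2$ and $\theta\le1/300$, then the density $L$ exists, and
$$\|L-1\|_{L^2}\le300\,\delta,\qquad\|L-1\|_{L^2}^2=\sigma^2\bigl(1+O(\theta)\bigr).\tag{4.5}$$

**Proof:** Here $p\ge600$. Let $N=\lfloor p/4\rfloor$, so that $N\ge p/5\ge4km$. Put
$$A=H_1H_2-1,\qquad B=H-1,\qquad C=(1+A)^b-1.$$
By (4.2), $\Phi_k-1=C+\epsilon B+\epsilon BC$. The series $H_1$ and $H_2$ are subsums of $H$. Parts (i) and (iii) of Lemma 4.2 therefore give $\|A\|_{8m}\le2$ and $\|B\|_{4m}\le1$.

Let $1\le j\le b$. Then $8mj\le N$, and $A^j$ has no terms of degree less than $2j$. By parts (i) and (ii) of Lemma 4.2,
$$\|A^j\|_N\le\Bigl(\frac{8mj+2j}N\Bigr)^j\|A^j\|_{8mj}\le\Bigl(\frac{100mj}p\Bigr)^j.$$
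Since $\binom bj\le(eb/j)^j$ and $b\le k/2$, it follows that
$$\binom bj\|A^j\|_N\le(150\,\theta)^j.\tag{4.6}$$
Summing over $j$ gives $\|C\|_N\le300\theta\le1$. Also $\|B\|_N\le((4m+1)/N)^{1/2}\le5\sqrt{m/p}$. Hence
$$\|\Phi_k-1\|_{2N}\le\|C\|_N+\epsilon\|B\|_N(1+\|C\|_N)\le300\,\theta+10\,\epsilon\sqrt{m/p}.$$
Lemma 4.1, with $2N$ in place of $N$, gives the existence of $L$ and the first bound in (4.5).

For the second assertion, let $F_*$ denote the part of $F$ of degree at least $3$. The series $A$ has only terms of even degree. So Lemma 4.2 and (4.6) give
$$\|bA_*\|_N\le2b\Bigl(\frac{8m+4}N\Bigr)^2=O(\theta^2),\qquad\|C-bA\|_N=O(\theta^2),$$
$$\|B_*\|_N\le\Bigl(\frac{4m+3}N\Bigr)^{3/2}=O\bigl(\theta\sqrt{m/p}\bigr),\qquad\|BC\|_{2N}=O\bigl(\theta\sqrt{m/p}\bigr).$$
Thus $\|(\Phi_k)_*\|_{2N}=O(\theta\delta)$. The partitions with $|\lambda|\ge3$ therefore contribute $O(\theta^2\sigma^2)$ to the sum in (4.4).

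The terms of $\Phi_k$ of degrees $1$ and $2$ are $\epsilon\sum z_i$ and $a(\sum z_i)^2$. So
$$\phi_{(1)}=\epsilon,\qquad\phi_{(2)}=\phi_{(1,1)}=a,\tag{4.7}$$
where $(1,1)$ is absent if $m=1$. The corresponding dimensions are $p$, $(p-1)(p+2)/2$ and $p(p-1)/2$. These partitions contribute
$$\epsilon\frac mp+a^2\Bigl[\frac{m(m+1)}{(p-1)(p+2)}+\frac{m(m-1)}{p(p-1)}\Bigr]=\sigma^2\bigl(1+O(1/p)\bigr).$$
Since $1/p\le\theta$, the lemma follows. ∎

To leading order, the departure from uniformity is carried by one statistic. Define
$$W(V)=\sqrt{p/m}\,\operatorname{tr}(X'V),\qquad W_k=W(\Gamma^kX).$$
Theorem 4 of Meckes (2008) states that $\operatorname{tr}(K\Gamma)$ is within $2\sqrt3/(p-1)$ of $N(0,1)$ in total variation whenever $\operatorname{tr}(KK')=p$. In particular, for every $m\le p$,
$$d_{TV}\bigl(\mathcal L(W_1),N(0,1)\bigr)\le\frac{2\sqrt3}{p-1}.\tag{4.8}$$

**Lemma 4.4:** Under the assumptions of Lemma 4.3, we have $EW_1^2=1$, $EW_1^8\le1680$, and
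$$EW_k=\epsilon\sqrt{\frac mp},\qquad EW_k^2=1+\frac{2am}p\bigl(1+O(1/p)\bigr).\tag{4.9}$$

**Proof:** Schur's lemma and (4.7) give $E\Gamma^k=(\epsilon/p)I$, and hence the formula for $EW_k$.

With $P=XX'$, we have $(\operatorname{tr}X'\Gamma^kX)^2=\operatorname{tr}[(P\otimes P)(\Gamma^k\otimes\Gamma^k)]$. The space $R^p\otimes R^p$ splits into scalar, traceless symmetric and skew tensors. On each summand, $E(\Gamma^k\otimes\Gamma^k)$ acts as the mean character divided by the dimension. The traces of $P\otimes P$ against the three projections are
$$\frac mp,\qquad\frac{m(m+1)}2-\frac mp,\qquad\frac{m(m-1)}2.$$
By (4.7),
$$EW_k^2=1+\frac{ap}m\Bigl[\frac{m(m+1)-2m/p}{(p-1)(p+2)}+\frac{m(m-1)}{p(p-1)}\Bigr],$$
which gives (4.9). The same computation for the first power, where $a=0$, gives $EW_1^2=1$.

For the eighth moment we use a standard comparison with Gaussian matrices (see Marcus and Pisier (1981)). Let $G$ be $p\times m$ with independent $N(0,1)$ entries, and write $G=VR$ with $R=(G'G)^{1/2}$. Then $V$ is uniform on $\mathcal V$ and independent of $R$. By invariance, $ER=\gamma I_m$ for some $\gamma>0$.

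We have $E\operatorname{tr}R^2=mp$ and $E\operatorname{tr}R^4=mp(p+m+1)$. Hölder's inequality gives $p^3\le\gamma^2p(p+m+1)$, so $\gamma^2\ge p/2$. Since $E(G|V)=\gamma V$, Jensen's inequality gives
$$\gamma^8E(\operatorname{tr}X'V)^8\le E(\operatorname{tr}X'G)^8=105\,m^4.$$
Hence $EW_1^8\le16\cdot105=1680$. ∎

**Proof of Theorem 1.2:** The upper bound in (1.6) follows from Lemma 4.3 when $\theta\le1/300$, and from $\tau\le1$ otherwise.

Let $\tau'(k,m,p)=d_{TV}(\mathcal L(W_k),\mathcal L(W_1))$. Consider a sequence with $\theta\to0$, so that $p\to\infty$. Define a function on $\mathcal V$ by
$$\ell=\epsilon\sqrt{\frac mp}\,W+\frac{am}p(W^2-1).$$
The law of $W_1$ is symmetric, and $EW_1^4\to3$ by (4.8) and the eighth moment bound. So $\|\ell\|_{L^2}^2\sim\sigma^2$. Lemma 4.4 gives $\langle L-1,\ell\rangle\sim\sigma^2$, and Lemma 4.3 gives $\|L-1\|_{L^2}^2\sim\sigma^2$. Expanding the square yields
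$$\|L-1-\ell\|_{L^2}=o(\sigma).$$
Now $2\tau=\|L-1\|_{L^1}$ and $2\tau'=\|E(L-1|W)\|_{L^1}$, the conditional expectation being under the uniform measure. Since $\ell$ is a function of $W$, both $2\tau$ and $2\tau'$ equal $\|\ell\|_{L^1}+o(\sigma)$.

Write $\ell/\sigma=\alpha_1W+\alpha_2(W^2-1)$, where $\alpha_1^2+2\alpha_2^2=1$. By (4.8) and the eighth moment bound,
$$\|\ell\|_{L^1}/\sigma=E|\alpha_1Z+\alpha_2(Z^2-1)|+o(1).$$
The expectation on the right is continuous and positive on the ellipse $\alpha_1^2+2\alpha_2^2=1$, so it is bounded away from zero. This proves (1.7), for $\tau'$ as well as for $\tau$.

The sequence was arbitrary. So there are absolute constants $\eta\in(0,1)$ and $c_1>0$ such that $\tau'\ge c_1\delta$ whenever $k\ge2$ and $\theta\le\eta$. When $\theta>\eta$, there are two cases.

If $k\le\eta p$, take $m'=\lfloor\eta p/k\rfloor$. Then $1\le m'\le m$ and $\eta/2\le km'/p\le\eta$. Hence $\tau'(k,m',p)\ge c_1\eta/2$.

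If $k>\eta p$, take $m'=1$, so that $\tau'(k,1,p)=d_{TV}(\mathcal L(U_k),\mathcal L(U_1))$. For $p$ in a bounded range, this takes finitely many values by Theorem 1.1, and they are all positive by (3.1). Any sequence with $p\to\infty$ and $k>\eta p$ has a subsequence on which $\min(k/p,1)\to c\ge\eta$. On that subsequence the distance has a positive limit, by Theorem 3.4. So the distance is bounded below by an absolute constant.

Together these cases give an absolute constant $c_0>0$ with
$$\max_{1\le m'\le m}\tau'(k,m',p)\ge c_0\min(1,\delta).\tag{4.10}$$
Each statistic on the left is a function of the first $m$ columns, so the left side is at most $\tau(k,m,p)$. This proves the lower bound in (1.6). ∎

**Corollary 4.5:** Let $p\to\infty$, and let $k\ge1$ and $1\le m\le n\le p$ depend on $p$. The total variation distance between the upper left $n\times m$ block of $\sqrt p\,\Gamma^k$ and an $n\times m$ matrix of independent $N(0,1)$ variables tends to zero if and only if $m\max(k,n)/p\to0$.

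**Proof:** Theorem 1 of Jiang and Ma (2019) states that, for $k=1$, this distance tends to zero if $mn/p\to0$. It also states that the distance has a positive lower limit if $mn/p$ has a limit in $(0,\infty)$. By passing to subsequences and smaller blocks, the distance for $k=1$ tends to zero if and only if $mn/p\to0$. Sufficiency for general $k$ now follows from (1.6) and the triangle inequality.

Conversely, suppose that the distance tends to zero. The normalized trace of the upper left $m'\times m'$ corner is then close to $N(0,1)$ in total variation, uniformly over $m'\le m$. By (4.8), the left side of (4.10) tends to zero. Hence $km/p\to0$ along the indices with $k\ge2$, and so $\tau(k,m,p)\to0$ along the whole sequence.

The $n\times m$ block of $\sqrt p\,\Gamma$ is therefore also asymptotically standard normal in total variation, which forces $mn/p\to0$. This also gives $km/p\to0$ along the indices with $k=1$. ∎

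## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society*, Vol. 68, 337-404.

Carlson, B. C. (1977). *Special Functions of Applied Mathematics*. Academic Press, New York.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 57, 159-179.

Eaton, M. L. and Muirhead, R. J. (2008). The "north pole problem" and random orthogonal matrices. arXiv:0811.2678.

Gamboa, F. and Rouault, A. (2010). Canonical moments and random spectral measures. *Journal of Theoretical Probability*, Vol. 23. arXiv:0801.4400.

Gelbart, S. S. (1974). A theory of Stiefel harmonics. *Transactions of the American Mathematical Society*, Vol. 192, 29-50.

Gil-Pelaez, J. (1951). Note on the inversion theorem. *Biometrika*, Vol. 38, 481-482.

Jiang, T. and Ma, Y. (2019). Distances between random orthogonal matrices and independent normals. *Transactions of the American Mathematical Society*, Vol. 372. arXiv:1704.05205.

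Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press, Stanford.

Kashiwara, M. and Vergne, M. (1978). On the Segal-Shale-Weil representations and harmonic polynomials. *Inventiones Mathematicae*, Vol. 44, 1-47.

Killip, R. and Kozhan, R. (2017). Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices. *Communications in Mathematical Physics*, Vol. 349. arXiv:1501.05160.

Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. *International Mathematics Research Notices*, No. 50, 2665-2701.

Krishnapur, M. (2009). From random matrices to random analytic functions. *Annals of Probability*, Vol. 37, 314-346.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd edition. Oxford University Press, Oxford.

Marcus, M. B. and Pisier, G. (1981). *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press, Princeton.

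Marzetta, T. L., Hassibi, B. and Hochwald, B. M. (2002). Structured unitary space-time autocoding constellations. *IEEE Transactions on Information Theory*, Vol. 48, 942-950.

Meckes, E. (2008). Linear functions on the classical matrix groups. *Transactions of the American Mathematical Society*, Vol. 360. arXiv:math/0509441.

Rains, E. M. (1997). High powers of random elements of compact Lie groups. *Probability Theory and Related Fields*, Vol. 107, 219-241.

Rains, E. M. (2003). Images of eigenvalue distributions under power maps. *Probability Theory and Related Fields*, Vol. 125. arXiv:math/0008079.

Schröder, M. and Timme, M. (2019). Asymmetry in repeated isotropic rotations. *Physical Review Research*, Vol. 1, 023012.

Stewart, K. (2020). Total variation approximation of random orthogonal matrices by Gaussian matrices. *Journal of Theoretical Probability*, Vol. 33. arXiv:1704.06641.

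Ton-That, T. (1976). Lie group representations and harmonic polynomials of a matrix variable. *Transactions of the American Mathematical Society*, Vol. 216, 1-46.

Weyl, H. (1946). *The Classical Groups*, 2nd edition. Princeton University Press, Princeton.
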